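# When Does the Augmented Lagrangian Preserve the Optimal Safe Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented Lagrangian-Guided Diffusion (ALGD; Cheng et al., 2026) samples actions from the Boltzmann distribution of an augmented Lagrangian. Its main theorem says that augmentation adds local curvature and leaves the optimal value and policy unchanged. We derive the theorem in a few lines from one scalar identity for the gap between the two energies. Differentiating the gap gives the curvature, and its sign and zero set give the invariance. We assume the same optimality conditions as the original proof, which imposes feasibility and complementary slackness action by action. This assumption matters: if the conditions hold only in expectation, the invariance claim is false. We give a counterexample and determine exactly when invariance holds. We also give a short proof of the accompanying Monte Carlo error bound.

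## 1 Introduction

Safe reinforcement learning (RL) maximizes reward under a budget on expected cost. ALGD treats a Lagrangian of this problem as an energy and trains a diffusion model to sample from it. The choice of energy rests on Theorem 3.2 of Cheng et al. (2026), which has two parts: *local convexification* and *invariance at the optimum*. Earlier work relevant to this result falls into three groups.

**Multiplier Methods.** The augmented Lagrangian is due to Hestenes (1969) and Powell (1969), and its form for inequalities to Rockafellar (1973, 1974). The rank-one Hessian correction is classical. So is the observation that a nonnegative penalty preserves any minimizer at which it vanishes (see Bertsekas, 1982). Our proof uses both ideas, and we claim neither.

**Augmentation in Safe RL.** Wu et al. (2024) augment a policy-level constraint, and Zhang et al. (2026) augment state-wise constraints. ALGD applies the penalty to each action while constraining only the mean cost. Li et al. (2026) write the resulting Gibbs law for flow policies as a tilt of the reward-only law. We use a tilt of the same kind, taken relative to the standard Lagrangian. Chamon et al. (2024) emphasize the difference between constraints on samples and on distributions. Liu et al. (2026) exhibit a related bias in augmented dynamics with sampled constraints.

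**Diffusion Sampling.** The score estimator of ALGD and its pointwise concentration go back to Akhound-Sadegh et al. (2024). Girsanov's theorem is the standard way to convert score error into sampling error (Chen et al., 2023).

The only earlier proof of the ALGD theorem known to us is the original one. Table 1 compares it with ours.

*Table 1. The two proofs. Here $\psi$ is the scalar gap function of Proposition 3.1.*

| Claim | Cheng et al. (2026) | This paper |
|---|---|---|
| Curvature | Expands the energy on each side of the hinge | One chain rule for $\psi$ |
| Optimal value | Compares energies on the optimal support, giving one inequality | Sign and zeros of $\psi$, giving both |
| Optimal policy | Substitutes the KKT conditions | Zeros of $\psi$ |
| Converse | Not treated | Read off from $\psi$ |

This paper makes three contributions. (1) We reduce both parts of the theorem to a single identity. (2) We show that the invariance claim cannot be proved for an arbitrary saddle point of the expected-cost problem, and we give the exact conditions and bounds that hold there. (3) We give a short proof of the discrepancy bound, Theorem 3.3 of Cheng et al. The proof of the main theorem consists of Appendices B.1 and B.2 and uses nothing else.

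## 2 Preliminaries

We first fix notation and then isolate the difficulties in the existing argument.

**Notation.** The state space $\mathcal S\subset\mathbb R^n$ and action space $\mathcal A\subset\mathbb R^m$ are compact, and $\mathcal A$ has positive volume. The initial distribution is $d_0$, and $\mathbb E_\pi$ averages over $s\sim d_0$ and $a\sim\pi(\cdot|s)$. The reward and cost critics $Q^\pi,Q_c^\pi$ are bounded and twice continuously differentiable in $a$. All gradients are in $a$. With cost budget $h$, we write
$$g=Q_c^\pi-h,\qquad \|\nabla Q_c^\pi\|\le G,\qquad \|\nabla^2Q_c^\pi\|\le H.$$

**Problem Formulation.** The task is to maximize $\mathbb E_\pi Q^\pi$ subject to $\mathbb E_\pi g\le0$. For a multiplier $\lambda\ge0$ and a penalty $\rho>0$, the standard and augmented energies are
$$\mathcal L=-Q^\pi+\lambda g,\qquad \mathcal L_A=-Q^\pi+\frac{[\lambda+\rho g]_+^2-\lambda^2}{2\rho}.$$
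For given critics and temperature $\beta>0$, their Boltzmann policies on $\mathcal A$ are
$$\pi_B\propto e^{-\mathcal L/\beta},\qquad \pi_A\propto e^{-\mathcal L_A/\beta}.$$
At a fixed multiplier, the two objectives are
$$J(\pi)=\mathbb E_\pi\mathcal L+\Omega(\pi),\qquad J_A(\pi)=\mathbb E_\pi\mathcal L_A+\Omega(\pi).$$
The choice $\Omega=0$ gives the objectives displayed in the original theorem, and $\Omega(\pi)=\beta\,\mathbb E_\pi\log\pi$ gives their entropy-regularized versions. Our arguments cover both. The critics may be frozen or may vary with $\pi$.

In their proof (Appendix D.2), Cheng et al. take a primal-dual solution $(\pi^*,\lambda^*)$ to satisfy the Karush–Kuhn–Tucker (KKT) conditions in the *pointwise* form
$$g\le0\quad\text{and}\quad\lambda^*g=0\qquad\text{almost surely under }\pi^*.\tag{P}$$
Three points in that proof need attention.

(L1) It treats the two sides of the hinge separately and identifies $\mathcal L_A$ with $\mathcal L$ on the inactive side. There the difference is $-\lambda g-\lambda^2/(2\rho)$, which is positive if $\lambda>0$.

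(L2) Agreement of the energies on the support of $\pi^*$ gives only $\inf J_A\le\min J$. The reverse inequality needs a comparison off that support.

(L3) A saddle point of the expected-cost problem satisfies $\mathbb E_{\pi^*}g\le0$ and $\lambda^*\mathbb E_{\pi^*}g=0$. These conditions do not imply (P).

This leads to the following question.

> *Can one calculation give both the curvature and the invariance, and show which optimality conditions are needed?*

## 3 Method

We compute the gap between the energies, deduce the main theorem, and then measure the discrepancy that remains without (P).

### 3.1 The Gap Between the Two Energies

The reward critic cancels in $\mathcal L_A-\mathcal L$, leaving a function of one real variable.

**Proposition 3.1 (Energy gap).** *For every $\lambda\ge0$,*
$$\mathcal L_A=\mathcal L+\psi(g),\qquad \psi(x)=\int_0^x\max(\rho u,-\lambda)\,du.\tag{1}$$
*Moreover, $0\le\psi(x)\le\rho x^2/2$, and $\psi(x)=0$ if and only if $x\le0$ and $\lambda x=0$.* (Proof in Appendix B.1.)

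In particular, the two Boltzmann policies are related by
$$\pi_A\propto e^{-\psi(g)/\beta}\,\pi_B.\tag{2}$$

### 3.2 Convexification and Invariance

**Theorem 3.2 (Theorem 3.2 of Cheng et al., with its conditions made explicit).**

*(a)* **(Local convexification.)** *Let $\chi$ be the indicator of the active region $\{\lambda+\rho g>0\}$. Wherever $\lambda+\rho g\ne0$,*
$$\nabla^2\mathcal L_A=\nabla^2\mathcal L+\chi\,\rho\,\nabla Q_c^\pi(\nabla Q_c^\pi)^\top+R,\qquad\|R\|\le\rho H\,|Q_c^\pi-h|.\tag{3}$$
*The middle term is positive semidefinite. If $\lambda>0$, then (3) also holds with $\chi$ replaced by $1$ and $\rho H$ replaced by $\rho H+\rho^2G^2/\lambda$.*

*(b)* **(Invariance.)** *Fix $\lambda=\lambda^*$, and let $\pi^*$ minimize $J$ and satisfy (P). Then $\pi^*$ also minimizes $J_A$, and*
$$\min_\pi J_A(\pi)=\min_\pi J(\pi).$$
*For $d_0$-almost every $s$, with the critics of $\pi^*$, the weights $e^{-\mathcal L_A/\beta}$ and $e^{-\mathcal L/\beta}$ agree on the support of $\pi^*(\cdot|s)$. If $\pi^*$ is the Boltzmann policy $\pi_B$, then $\pi_A=\pi^*$ at these states.* (Proof in Appendix B.2.)

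> **Why one identity suffices.** Formula (1) is valid on both sides of the hinge, which settles (L1). The gap is nonnegative for every action and policy, which settles (L2). Its zero set is exactly the set described by (P), so the same formula also explains (L3).

### 3.3 Sharpness and Discrepancy Analysis

**Without Pointwise Slackness.** The next result does not assume (P).

**Proposition 3.3 (Exact conditions for invariance).** *Fix any $\lambda=\lambda^*\ge0$.*

*(a) If $\pi^*$ minimizes $J$, then*
$$0\le\inf J_A-\min J\le\frac\rho2\,\mathbb E_{\pi^*}g^2.$$
*If $J_A$ also attains its infimum, the two minima agree if and only if some minimizer of $J$ satisfies (P).*

*(b) Fix the critics and a state $s$. Then*
$$D_{\mathrm{KL}}(\pi_B\|\pi_A)\le\frac{\rho^2}{8\beta^2}\,\mathbb E_{a\sim\pi_B}\,g^4.$$
*If $\mathcal A$ is convex, then $\pi_A=\pi_B$ at $s$ if and only if either $g(s,\cdot)$ is constant, or $\lambda^*=0$ and $g(s,\cdot)\le0$ on all of $\mathcal A$.* (Proof in Appendix B.3.)

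Thus, on a convex action set, the Boltzmann policy is preserved only at states where all actions have equal cost or all actions are safe.

**Monte Carlo Score Estimation.** Fix $s$ and $\lambda$, and regard $f=e^{-\mathcal L_A/\beta}$ as a $C^1$ function on $\mathbb R^m$, where the Gaussian proposals lie. Assume
$$\kappa^{-1}\le f\le\kappa,\qquad\|\nabla f\|\le\kappa.$$
The original analysis also assumes the lower bound and the gradient bound, and bounded critics give the upper bound.

Let $\sigma(\tau)$, $0\le\tau\le K$, be the increasing noise schedule. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_N$, independently of the sampler. The exact and estimated fields are
$$\phi_A(a,\tau)=\frac{\mathbb E\,\nabla f(a+\sigma(\tau)\xi_1)}{\mathbb E\, f(a+\sigma(\tau)\xi_1)},\qquad \tilde\phi_A(a,\tau)=\frac{\sum_i\nabla f(a+\sigma(\tau)\xi_i)}{\sum_i f(a+\sigma(\tau)\xi_i)}.$$
In the time variable $u=\sigma^2(K)-\sigma^2(\tau)$, the reverse diffusion with field $\phi$ is $dX=\phi\,du+dB$. It runs until $T=\sigma^2(K)-\sigma^2(0)$. As in the original proof, $\pi_A^0$ and $\tilde\pi_A^0$ denote the laws generated by $\phi_A$ and $\tilde\phi_A$ from a common initial law.

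**Theorem 3.4 (Sampling discrepancy).** *There is a constant $C=C(\kappa,m)$ such that, for $\delta\in(0,1)$, with probability at least $1-\delta$, every target distribution $\pi^*$ satisfies*
$$D_{\mathrm{KL}}(\pi^*\|\tilde\pi_A^0)\le2D_{\mathrm{KL}}(\pi^*\|\pi_A^0)+\frac{C\,T(1+T)\log(2/\delta)}N.$$
*The factor $1+T$ can be omitted when $N\ge CT$.* (Proof in Appendix B.4.)

Since $T\le K\sup_\tau d\sigma^2/d\tau$, the last term has the form $cK\log(2/\delta)/N$ stated by Cheng et al. Their argument equates divergences of paths with divergences of final actions, where in general only an inequality holds. Ours avoids that step.

## 4 A Worked Example

One small problem shows why the conditions in Theorem 3.2 cannot be dropped.

**Setting.** Take $\mathcal S=[-1,1]\cup\{2,3\}$, $\mathcal A=[-1,1]$, discount $1/2$, and budget $h=1$. The process starts at state $2$, where action $a$ earns $a+a^2$ and leads to state $a$. Every other state earns nothing and leads to state $3$. The cost is $c(s)=2(1+s)$ on $[-1,1]$ and zero elsewhere. At the initial state, every policy has
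$$Q^\pi=a+a^2,\qquad Q_c^\pi=1+a,\qquad g=a.$$
The critics are smooth and bounded, and the problem is strictly feasible.

*Question 1: Is the optimal value preserved at every saddle point of the expected-cost problem?* **No.** Let $\Omega=0$ and $\lambda^*=1$, so that $\mathcal L=-a^2$. The policy $\pi^*$ that plays $\pm1$ with equal probability minimizes $J$ and has $\mathbb E_{\pi^*}g=0$. Hence $(\pi^*,1)$ is a saddle point, with $\min J=-1$.

By Proposition 3.1, $\psi(\pm1)>0$. The continuous function $\mathcal L_A=-a^2+\psi(a)$ therefore exceeds $-1$ throughout $[-1,1]$, and $\min J_A>-1$ for every $\rho>0$. For $\rho=1$ we get $\mathcal L_A=-a^2/2$ and $\min J_A=-1/2$, which attains the upper bound in Proposition 3.3(a).

*Question 2: Is the optimal Boltzmann policy preserved?* **No.** With entropy regularization and $\lambda^*=1$, the objective $J(\pi)$ equals $\beta D_{\mathrm{KL}}(\pi\|\pi_B)$ plus a constant. Its minimizer $\pi^*=\pi_B\propto e^{a^2/\beta}$ is symmetric, so $\mathbb E_{\pi^*}g=0$ and we again have a saddle point. Since $\psi(a)$ is continuous and nonconstant, (2) gives $\pi_A\ne\pi^*$ for all $\rho,\beta>0$. For $\rho=1$, explicitly, $\pi_A\propto e^{a^2/(2\beta)}$.

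*Question 3: Does the curvature formula hold without its restrictions?* **No.** For $\lambda=0$ the gap is $\rho[a]_+^2/2$. Its second derivative is $\rho$ for $a>0$, zero for $a<0$, and undefined at $a=0$. So the hinge must be excluded from (3), and the indicator is needed when $\lambda=0$.

## 5 Conclusion

The convexification and invariance theorem for ALGD follows from the identity $\mathcal L_A=\mathcal L+\psi(g)$. The identity also shows that invariance holds under pointwise KKT conditions and can fail under KKT conditions in expectation. Appendix A records the limits of these results.

## Impact Statement

Users of an action-level augmented energy should expect it to change the target policy, even at the optimal multiplier. Our results do not bear on the empirical performance reported for ALGD.

## A Limitations

Theorem 3.2(b) proves the original claim under the conditions listed in the original proof. If "primal-dual optimal" means only a saddle point of the expected-cost problem, the claim is false by Section 4, and Proposition 3.3 replaces it. In part (a) we prove the Hessian expansion and the sign of its leading term. We regard the original remarks on conditioning and stable denoising as interpretation of that formula.

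Theorem 3.4 compares two continuous-time samplers. Like the original bound, it does not estimate the initialization, boundary or discretization errors that separate a sampler from the Boltzmann policy $\pi_A$. For $N<CT$, our constant $c$ also depends on the total variance $T$.

## B Theoretical Analysis

The proofs appear in the order of the statements.

### B.1 Proof of Proposition 3.1

By definition, $\mathcal L_A-\mathcal L$ is the value at $x=g$ of
$$\frac{[\lambda+\rho x]_+^2-\lambda^2}{2\rho}-\lambda x.$$
This function vanishes at $0$ and has derivative $[\lambda+\rho x]_+-\lambda=\max(\rho x,-\lambda)$, which proves (1). The integrand in (1) lies between $0$ and $\rho u$, so $0\le\psi(x)\le\rho x^2/2$. For $x\ne0$, the integral is zero exactly when the integrand vanishes between $0$ and $x$, that is, when $x<0$ and $\lambda=0$. ∎

### B.2 Proof of Theorem 3.2

**(a) Local Convexification.** Off the hinge, the chain rule applied to (1) gives
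$$\nabla^2\mathcal L_A-\nabla^2\mathcal L=\psi''(g)\,\nabla g\nabla g^\top+\psi'(g)\,\nabla^2g.$$
Since $\psi''(g)=\rho\chi$ and $|\psi'(g)|\le\rho|g|$, this is (3). For $\lambda>0$, the last assertion follows from $1-\chi\le\rho|g|/\lambda$.

**(b) Invariance.** The gap $\psi(g)$ is always nonnegative, and by (P) it vanishes almost surely under $\pi^*$. Hence, for every policy $\pi$,
$$J_A(\pi)\ge J(\pi)\ge J(\pi^*)=J_A(\pi^*).$$
For almost every $s$, continuity extends $\psi(g)=0$ to the support of $\pi^*(\cdot|s)$, so the two weights agree there. If $\pi^*=\pi_B$, then (2) gives $\pi_A=\pi^*$. ∎

### B.3 Proof of Proposition 3.3

**(a) Optimal Value.** Proposition 3.1 gives
$$\min J\le\inf J_A\le J_A(\pi^*)\le\min J+\tfrac\rho2\,\mathbb E_{\pi^*}g^2.$$
If some minimizer of $J$ satisfies (P), the minima agree by Theorem 3.2(b). Conversely, suppose $J_A(\hat\pi)=\min J$. Then $J(\hat\pi)+\mathbb E_{\hat\pi}\psi(g)=\min J$. So $\hat\pi$ minimizes $J$, and $\psi(g)=0$ almost surely under $\hat\pi$. This is (P).

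**(b) Boltzmann Policy.** Put $y=\psi(g)/\beta\in[0,\rho g^2/(2\beta)]$ and take expectations under $\pi_B(\cdot|s)$. By (2) and $\log z\le z-1$,
$$D_{\mathrm{KL}}(\pi_B\|\pi_A)=\mathbb Ey+\log\mathbb Ee^{-y}\le\mathbb E[y+e^{-y}-1]\le\tfrac12\mathbb Ey^2\le\frac{\rho^2}{8\beta^2}\,\mathbb Eg^4.$$
Also by (2), the policies agree exactly when $\psi(g(s,\cdot))$ is constant almost everywhere. A compact convex set of positive volume is connected and is the closure of its interior. So the policies agree exactly when $\psi$ is constant on the interval $g(s,\mathcal A)$. As $\psi'(x)=\max(\rho x,-\lambda^*)$, this means that the interval is a point, or that $\lambda^*=0$ and the interval lies in $(-\infty,0]$. ∎

### B.4 Proof of Theorem 3.4

We use three standard results.

- *Hoeffding.* The mean of $N$ independent centered variables in $[-b,b]$ exceeds $t$ in absolute value with probability at most $2e^{-Nt^2/(2b^2)}$.
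- *Girsanov.* Let $dX=\phi\,du+dB$ on $[0,T]$, with $\phi$ and $\eta$ bounded measurable fields. Put $M=\int_0^T\eta\cdot dB$ and $\langle M\rangle=\int_0^T\|\eta\|^2du$, evaluated along $X$. Then $e^{M-\langle M\rangle/2}$ has mean one. It is the density of the path law with drift $\phi+\eta$ relative to the path law with drift $\phi$.
- *Donsker–Varadhan.* For probability measures $p,q$ and a positive function $w$, one has $\mathbb E_p\log w\le D_{\mathrm{KL}}(p\|q)+\log\mathbb E_qw$ whenever the right side is finite.

**Step 1: Score error at one point.** Let $\eta=\tilde\phi_A-\phi_A$. Fix $(a,\tau)$, and let $f_i$ and $\nabla f_i$ denote values at $a+\sigma(\tau)\xi_i$. Then
$$\eta=\frac{\sum_i(\nabla f_i-\phi_Af_i)}{\sum_if_i}.$$
Both fields have norm at most $\kappa^2$. The summands in the numerator are independent, centered and bounded by $2\kappa^3$, and the denominator is at least $N/\kappa$. Hoeffding's inequality in each coordinate gives
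$$\Pr(\|\eta\|>t)\le2m\,e^{-Nt^2/(8m\kappa^8)}.$$
Integrating this tail, with $v=8m(2m+1)\kappa^8$, yields
$$\mathbb E_\xi\,e^{N\|\eta\|^2/v}\le2.\tag{4}$$

**Step 2: From scores to final actions.** Condition on $\xi_1,\dots,\xi_N$. Let $X$ be the sampler with field $\phi_A$, and let $w=d\pi_A^0/d\tilde\pi_A^0$. By Girsanov's theorem,
$$1/w(X_T)=\mathbb E_X\big[e^{M-\langle M\rangle/2}\,\big|\, X_T\big].$$
Conditional Jensen and Cauchy–Schwarz give
$$\mathbb E_{\pi_A^0}w\le\mathbb E_Xe^{-M+\langle M\rangle/2}\le\big(\mathbb E_Xe^{-2M-2\langle M\rangle}\big)^{1/2}\big(\mathbb E_Xe^{3\langle M\rangle}\big)^{1/2}.$$
The first factor is one, by Girsanov's theorem applied to $-2\eta$. This use of Cauchy–Schwarz is familiar from Rényi bounds for Langevin samplers (Chewi et al., 2022).

We may assume $D_{\mathrm{KL}}(\pi^*\|\pi_A^0)<\infty$. Donsker–Varadhan then gives
$$D_{\mathrm{KL}}(\pi^*\|\tilde\pi_A^0)=D_{\mathrm{KL}}(\pi^*\|\pi_A^0)+\mathbb E_{\pi^*}\log w\le2D_{\mathrm{KL}}(\pi^*\|\pi_A^0)+\tfrac12\log\mathbb E_Xe^{3\langle M\rangle}.\tag{5}$$
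This last step is the weak triangle inequality of Altschuler and Chewi (2024, Corollary A.3), derived as in Chen et al. (2026, Lemma B.8).

**Step 3: Final bound.** The path $X$ is independent of the $\xi_i$. Jensen's inequality in time, Fubini's theorem and (4) therefore give
$$\mathbb E_\xi\mathbb E_X\,e^{N\langle M\rangle/(vT)}\le2.$$
By Markov's inequality, the inner expectation is at most $2/\delta$ with probability at least $1-\delta$.

If $N\ge3vT$, then on this event Jensen's inequality bounds the last term of (5) by $3vT\log(2/\delta)/(2N)$. If $N<3vT$, then $\|\eta\|\le2\kappa^2$ bounds that term by $6\kappa^4T\le18\kappa^4vT^2/N$. Both assertions follow with $C=26\kappa^4v$. ∎
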